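# Optimal estimates for the Lipschitz constants of small ReLU networks that interpolate arbitrary data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much robustness is lost when $n$ arbitrary labeled points in $\mathbb R^d$ must be interpolated by a ReLU network with $P$ nonzero parameters and logarithmic depth. The loss is the worst-case ratio between the $\ell^p$-Lipschitz constant of the best such network and that of the best interpolant of any kind. Up to logarithmic factors, for $n+d\le P\le nd$ it equals $(nd/P)^{1/2}$ if $p\in[1,2]$ and $(nd/P)^{1/p}$ if $p\in[2,\infty)$. For $p=\infty$ the power law disappears: every data set, in every dimension, can be interpolated with $O(n\ln^2n)$ parameters and loss $O(\ln n)$. If $n$ and $d$ are polynomially related and $n\ln^3 n\lesssim P\le n^2$, the loss is $\ln n/\ln(P/n)$ up to constants. We also treat arbitrary norms and arbitrary function classes. Up to logarithmic factors in size and loss, the optimal loss at pseudo-dimension $nm$ is the distortion with which the unit ball can be approximated by a polytope with $\mathrm e^m$ facets.

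## 1 Introduction

Let $X=(\mathbb R^d,\|\cdot\|)$ be a normed space. The effect of an input perturbation on a predictor $f:\mathbb R^d\to\mathbb R$ is controlled by
$$
\operatorname{Lip}_X(f):=\sup_{x\ne x'}\frac{|f(x)-f(x')|}{\|x-x'\|}.
$$
We write $\operatorname{Lip}_p$ for the $\ell^p$-norm. The appropriate norm depends on the application. For images, the usual choice is $p=\infty$.

We ask how large a model must be in order to fit given data with a small Lipschitz constant. Call a data set $(x_i,y_i)_{i=1}^n\subset\mathbb R^d\times\mathbb R$ *admissible* if $|y_i-y_j|\le\|x_i-x_j\|$ for all $i,j$. For distinct inputs this is only a normalization of the labels. An admissible data set has the $1$-Lipschitz interpolant $\min_i(y_i+\|x-x_i\|)$, which stores $n(d+1)$ numbers. The *price* of restricting to a class $\mathcal F$ is
$$
\Lambda_X(\mathcal F,n):=\sup_{\text{admissible data}}\ \inf\{\operatorname{Lip}_X(f):\ f\in\mathcal F,\ f(x_i)=y_i\text{ for all }i\}.
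$$

For the Euclidean norm, the law of robustness of Bubeck and Sellke [7] shows that a model with $P$ polynomially bounded parameters pays about $\sqrt{nd/P}$. Robust interpolation therefore requires overparameterization by a factor of $d$. Bubeck and Sellke note that the experiments they compare with use $\ell^\infty$, and they expect a variant of their law to hold there [7, Section 1.1]. Dirksen, Finke, Geuchen, Stöger and Voigtlaender [8] determined all $\ell^p$-Lipschitz constants of wide random zero-bias ReLU networks and found a change of behavior at $p=2$. They name the law of robustness for $p\neq2$ as an open question.

We answer the distribution-free form of this question, for every $p$ and in fact for every norm.

### 1.1 Main results for the $\ell^p$-norms

Let $\Lambda_p(P)$ be the price of ReLU networks with $P$ nonzero parameters, arbitrary real weights and $C\ln(nd)$ layers. Up to logarithmic factors, for $n+d\le P\le nd$,
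$$
\Lambda_p(P)\approx\begin{cases}(nd/P)^{1/2}&\text{for }p\in[1,2],\\ (nd/P)^{1/p}&\text{for }p\in[2,\infty];\end{cases}
$$
see Theorems 5.1 and 5.2. The upper bound holds for every data set, and the network can be computed in polynomial time.

For $p=\infty$ we obtain more precise information. For each $k\in\mathbb N$, every admissible data set is interpolated by a network $\Phi$ with
$$
\operatorname{Lip}_\infty(\Phi)\lesssim k\qquad\text{and}\qquad P\lesssim k\,n^{1+4/k}\ln n .
$$
Neither bound involves $d$. Once a network has $Cn\ln^2n$ well-placed parameters, further parameters can improve its $\ell^\infty$-Lipschitz constant by at most $O(\ln n)$. Thus, whatever the data distribution, the price in $\ell^\infty$ does not obey a power law.

A logarithmic law does hold. If $n$ and $d$ are polynomially related and $n\ln^3n\lesssim P\le n^2$, then
$$
\Lambda_\infty(P)\asymp\frac{\ln n}{\ln(P/n)};
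$$
see Corollary 5.4. In particular, a price bounded by a large constant $\Lambda$ requires $n^{1+\Theta(1/\Lambda)}$ parameters.

### 1.2 Main results for general norms

Let $\rho_X(m)$ be the least distortion of a linear embedding of $X$ into $\ell_\infty^M$ with $M\le\mathrm e^m$. Equivalently, it measures how well the unit ball can be approximated by a symmetric polytope with at most $2\mathrm e^m$ facets. We measure the size of a general class by its pseudo-dimension, and let $\Lambda_X(n,V)$ be the infimum of the prices of all classes of pseudo-dimension at most $V$. For every norm and every $m\ge\max\{1,\ln n\}$, we prove
$$
\Lambda_X\big(n,\;Cnm\ln^2n\big)\lesssim\rho_X(m)\ln n,\qquad \Lambda_X(n,\;nm)\gtrsim\rho_X\big(Cm\ln(2d)\big);
$$
see Theorems 3.3 and 4.1. The nonlinear interpolation problem is thus governed by a linear invariant of the norm. The factor $\ln n$ is necessary up to a factor $\ln\ln n$. Table 1 lists some instances.

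| Norm | Price at size $nm$ | Reference |
|---|---|---|
| $\ell^p$, $p\in[1,2]$ | $(d/m)^{1/2}$ | Theorems 5.1, 5.2 |
| $\ell^p$, $p\in[2,\infty)$ | $(d/m)^{1/p}$ | Theorems 5.1, 5.2 |
| $\ell^\infty$ | $\ln n/\ln m$ | Corollary 5.4 |
| earth mover's norm on a pixel grid | $(d/m)^{1/2}$ | Proposition 6.1 |
| spectral norm, $m\le\sqrt d$ | $\sqrt d/m$ | Proposition 6.1 |
| any norm | at most $(d/m)^{1/2}$ | Proposition 6.1 |

*Table 1.* The $\ell^\infty$ row is sharp up to constants in the range stated above. The other rows hold for $m\le d$, up to logarithmic factors in size and price.

Our results concern the existence of networks, not the outcome of gradient training. Our lower bounds are worst-case over data sets, whereas [7] treats independent samples from a fixed distribution.

### 1.3 Related work

1. **The law of robustness.** The law was conjectured for two-layer networks in [6] and proved in [7] for general classes with polynomially bounded parameters. The argument in [7] applies in any metric in which the covariates satisfy a concentration inequality. Later work weakens this assumption [17, 20], or removes the bound on the weights for two-layer piecewise linear networks [19]. The matching construction in [7] projects the data onto a subspace of low dimension. No comparable dimension reduction is available in $\ell^\infty$ [16].

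2. **Robust memorization.** Worst-case data are studied in [10, 11, 15]. For Euclidean robustness ratio $\varrho\gtrsim d^{-1/2}$, Kim, Moon and Yun [15] construct networks with $\tilde O(nd^2\varrho^4)$ parameters, zero entries included, and they give extensions to $\ell^p$. Their upper and lower bounds differ polynomially in this range. They also show that for $p\ge2$ the first layer must have width at least $\varrho^2\min\{n-1,d\}$, so counting only nonzero parameters is essential for our bounds. The certified $\ell^\infty$ construction in [21] stores all $nd$ input coordinates. Lower bounds on the VC dimension of robust interpolators go back to [11].

3. **Metric data structures.** The closest precedent for our upper bound is Indyk's near neighbor structure for $\ell^\infty$ [13]. At one fixed distance scale, it achieves approximation $O(k\ln\ln d)$ with a decision tree of size about $n^{1+1/k}$. The dependence on $d$ is necessary for such trees [1]. Our construction has no dependence on $d$ and handles all scales at once. Our use of graphs of high girth follows a classical idea from metric embeddings [16].

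4. **Sources of the techniques.** Among $n$ Boolean vectors, some vector is identified by $\log_2n$ coordinates. Removing such vectors one by one underlies the recursive teaching dimension [9], and Lemma 3.1 is a metric analogue of this fact. Its proof uses entropy increments of a random walk, as in [5, 14]. Our lower bounds make a point independent of a direction, as in the Maurey–Pisier proof of Gaussian concentration [18].

### 1.4 Structure of the paper

Section 2 fixes the setting. Sections 3 and 4 contain the upper and lower bounds for general norms. Section 5 treats ReLU networks and the $\ell^p$-norms, and Section 6 treats further norms. The main text contains proof sketches. Complete proofs are given in the appendix.

### 1.5 Notation

The letters $C,c>0$ denote absolute constants that may change from line to line. We write $\alpha\lesssim\beta$ if $\alpha\le C\beta$, and $\alpha\asymp\beta$ if also $\beta\lesssim\alpha$. Throughout, $n\ge2$.

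The closed unit balls of $\|\cdot\|$ and of its dual norm $\|\cdot\|_*$ are $B$ and $B_*$. For compact $S\subset\mathbb R^d$ we put $\|v\|_S:=\max_{a\in S}|\langle a,v\rangle|$, with $\|v\|_\varnothing:=0$. The standard basis vectors are $e_j$. For $p\in[1,\infty]$, the conjugate exponent is $p'$, and $\alpha_p:=1/\max\{p,2\}$. For $l\le u$ we set $\operatorname{clip}_{[l,u]}(s):=\min\{u,\max\{l,s\}\}$. Entropy $H$ and relative entropy $D(\cdot\|\cdot)$ are taken with natural logarithms.

## 2 Setting and preliminary results

### 2.1 Setting

A ReLU network with $L$ hidden layers is a map
$$
\Phi=A^{(L)}\circ\operatorname{ReLU}\circ A^{(L-1)}\circ\dots\circ\operatorname{ReLU}\circ A^{(0)}:\ \mathbb R^d\to\mathbb R,
$$
where the $A^{(\ell)}$ are affine. We let $\mathcal{NN}(P,L)$ be the class of networks with at most $L$ hidden layers and at most $P$ nonzero weights and biases. Data sets may contain repeated points.

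**Definition 2.1.** A class $\mathcal F$ *fits $n$ points with constant $\Lambda$* if, for every admissible data set of size $n$ with labels in $\{0,1\}$, there is $f\in\mathcal F$ with $\operatorname{Lip}_X(f)\le\Lambda$ and $|f(x_i)-y_i|\le1/4$ for all $i$.

This holds whenever $\Lambda>\Lambda_X(\mathcal F,n)$. Our upper bounds give exact interpolation of real labels, while our lower bounds assume only this weaker property.

### 2.2 The pseudo-dimension

The pseudo-dimension $\operatorname{Pdim}(\mathcal F)$ is the largest $q$ for which there are pairs $(z_1,s_1),\dots,(z_q,s_q)\in\mathbb R^d\times\mathbb R$ such that $(\mathbb 1_{f(z_i)\ge s_i})_{i\le q}$ takes all $2^q$ values as $f$ ranges over $\mathcal F$. A class whose members are described by $V$ bits has pseudo-dimension at most $V$. The next lemma collects consequences of known results; see Appendix A.

**Lemma 2.2.**

1. Let $\mathcal F$ consist of measurable $[0,1]$-valued functions, with $\operatorname{Pdim}(\mathcal F)\le V$. For every probability measure $Q$ and every $\eta\in(0,1]$, the class $\mathcal F$ has an $\eta$-net $\mathcal G\subseteq\mathcal F$ in $L^1(Q)$ with $\#\mathcal G\le(30/\eta)^V$.
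2. For $P\ge2$ and $L\ge1$, we have $\operatorname{Pdim}(\mathcal{NN}(P,L))\le CPL\ln(Pd)$.

**Remark 2.3.** If $\mathcal F$ fits $n$ points with constant $\Lambda$, we may assume that all its members are $\Lambda$-Lipschitz and $[0,1]$-valued. Indeed, discard those with a larger Lipschitz constant and compose the others with $\operatorname{clip}_{[0,1]}$. Composition with a nondecreasing function does not increase the pseudo-dimension [2, Chapter 11].

### 2.3 Norming sets

A compact set $S\subseteq B_*$ is *$\rho$-norming* if $\|v\|\le\rho\|v\|_S$ for all $v$. Thus
$$
\rho_X(m)=\inf\{\rho:\ \text{there is a $\rho$-norming set $S$ with }\#S\le\mathrm e^m\}.
$$
By compactness, the infimum is attained when it is finite.

## 3 The upper bound for general norms

A single point may need many functionals to distinguish it from the others. For instance, the origin in $\{0,e_1,\dots,e_d\}\subset\ell_\infty^d$ needs all $d$ coordinates. The key fact is that in any finite set, *some* point needs only a few. For $k\in\mathbb N$, put
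$$
t(n,k):=\min\big\{n,\ \lceil64k\,n^{4/k}\ln n\rceil\big\}.
$$

**Lemma 3.1.** Let $Y,S\subset\mathbb R^d$ be finite sets with $1\le\#Y\le n$ and $\|x-y\|_S>0$ for all distinct $x,y\in Y$. For every $k\in\mathbb N$ there are $x\in Y$ and $J\subseteq S$ with $\#J\le t(n,k)$ such that
$$
\|x-y\|_J\ge\frac{\|x-y\|_S}{16k}\qquad\text{for all }y\in Y.
$$

*Proof sketch.* Suppose that no point has this property. Then from every point we can take a random step along which each fixed functional, with high probability, changes by only a small fraction of the step length. We build a random walk from these steps, in which a step of length $r$ takes time about $r$.

Every step is nevertheless seen in full by some functional. That functional moves slowly afterwards, so the position of the walk reveals the step for a time of order $kr$. On average, the position therefore carries information about roughly $k$ earlier steps. Since it has entropy at most $\ln n$, this gives a contradiction. See Appendix B. ∎

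Removing such points one at a time orders the data, and the order yields an interpolant.

**Proposition 3.2.** Let $S$ be $\rho$-norming, $k\in\mathbb N$ and $\Lambda:=16k\rho$. Every admissible data set of size $n$ can be reordered so that the following holds. There are sets $J_i\subseteq S$ with $\#J_i\le t(n,k)$ and $J_n=\varnothing$ such that, with
$$
l_i(x):=y_i-\Lambda\|x-x_i\|_{J_i},\qquad u_i(x):=y_i+\Lambda\|x-x_i\|_{J_i},
$$
the function
$$
f(x):=\big(\operatorname{clip}_{[l_1(x),u_1(x)]}\circ\dots\circ\operatorname{clip}_{[l_n(x),u_n(x)]}\big)(0)\tag{3.1}
$$
interpolates the data and satisfies $\operatorname{Lip}_X(f)\le\Lambda$.

*Proof.* Keep one maximizing functional of $S$ for each difference $x_i-x_j$. This makes $S$ finite and preserves the numbers $\|x_i-x_j\|_S$. Apply Lemma 3.1 to the set of inputs, list the resulting point first, remove it, and repeat. Copies of a repeated point are listed consecutively and receive the same set. The last point receives the empty set. For $i<j$ we obtain
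$$
|y_i-y_j|\le\|x_i-x_j\|\le\rho\|x_i-x_j\|_S\le\Lambda\|x_i-x_j\|_{J_i},
$$
that is, $y_j\in[l_i(x_j),u_i(x_j)]$.

At $x=x_j$, the $j$-th map in (3.1) is constant with value $y_j$, and the maps with index $i<j$ fix this value. Hence $f(x_j)=y_j$. Finally, $f$ is obtained from $\Lambda$-Lipschitz functions by taking maxima and minima, so it is $\Lambda$-Lipschitz. ∎

Taking $k=\lceil\ln n\rceil$ and counting sign patterns gives the main result of this section; see Appendix C.

**Theorem 3.3.** Let $X$ be any $d$-dimensional normed space, and let $m\ge\ln n$ satisfy $\rho_X(m)<\infty$. There is a class $\mathcal F$ with
$$
\operatorname{Pdim}(\mathcal F)\le Cnm\ln^2n\qquad\text{and}\qquad\Lambda_X(\mathcal F,n)\le16\lceil\ln n\rceil\,\rho_X(m).
$$

## 4 The lower bound for general norms

Conversely, any small class that fits data robustly gives rise to a small norming set.

**Theorem 4.1.** Let $X$ be any $d$-dimensional normed space and let $m\ge1$. If $\operatorname{Pdim}(\mathcal F)\le nm$ and $\mathcal F$ fits $n$ points with constant $\Lambda$, then
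$$
\Lambda\ge\tfrac1{32}\,\rho_X\big(Cm\ln(2d)\big).
$$

*Proof sketch.* Use $n/2$ oppositely labeled pairs $z_i,z_i+u_i$, with random locations $z_i$ and random unit vectors $u_i$. On each segment there is a point $w_i$ at which the gradient of a smoothed version of the fitting function correlates with $u_i$. Because the locations are random, $w_i$ reveals little about $u_i$.

At fixed points $w_i$, the class produces only $(2d)^{Cnm}$ essentially different lists of gradients. Hence a single functional must correlate with a fraction $(2d)^{-Cm}$ of the possible directions. Choosing such functionals greedily gives a norming set. See Appendix D. ∎

## 5 ReLU networks and the $\ell^p$-norms

### 5.1 Bounds for all $p$

The $\ell^p$-norms have norming sets whose members are cheap to evaluate. This turns (3.1) into a small network.

**Theorem 5.1.** Let $p\in[1,\infty]$, $k\in\mathbb N$ and $m\in\{1,\dots,d\}$. Every admissible data set of size $n$ in $\ell_p^d$ is interpolated by some $\Phi\in\mathcal{NN}(P,L)$ with
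$$
\operatorname{Lip}_p(\Phi)\le23k\,(d/m)^{\alpha_p},\qquad P\le C\big(km\,n^{1+4/k}\ln n+d\ln(2d)\big),\qquad L\le C\ln(nd).
$$
For $p\ge2$, the term $d\ln(2d)$ can be omitted and $L\le C\ln n$.

*Proof sketch.* Split the coordinates into $m$ blocks. We use functionals that read one number from each block: a coordinate if $p\ge2$, and a Walsh–Hadamard coefficient if $p<2$. A composition of two clipping maps is again a clipping map, so (3.1) can be evaluated along a balanced binary tree. See Appendix C. ∎

**Theorem 5.2.** Let $p\in[1,\infty]$, $P\ge n$ and $L\ge1$. If $\mathcal{NN}(P,L)$ fits $n$ points in $\ell_p^d$ with constant $\Lambda$, then
$$
\Lambda\ge c\left(\frac{nd}{PL\ln^2(Pd)}\right)^{\alpha_p}.
$$

*Proof.* By Theorem 4.1 and Lemma 2.2(2), it suffices to show that
$$
\rho_{\ell_p^d}(m)\ge\tfrac13(d/m)^{\alpha_p}\qquad\text{for }m\ge1.\tag{5.1}
$$
Let $S$ be $\rho$-norming with $\#S\le\mathrm e^m$, and let $\xi$ be uniform on $\{-1,1\}^d$. Then $d^{1/p}\le\rho\,\mathbb E\|\xi\|_S$. For any set $S'$ of at most $\mathrm e^m$ vectors, the sub-gaussian maximal inequality gives $\mathbb E\|\xi\|_{S'}\le2\sqrt m\max_{a\in S'}\|a\|_2$.

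If $p\le2$, then $\|a\|_2\le d^{1/p-1/2}$ for $a\in S$, and (5.1) follows.

If $p>2$, write $a=a'+a''$, where $a'$ contains the entries of modulus greater than $m^{-1/p'}$. From $\|a\|_{p'}\le1$ we get $\|a'\|_1\le m^{1/p}$ and $\|a''\|_2\le m^{1/p-1/2}$. Hence $\mathbb E\|\xi\|_S\le3m^{1/p}$, which proves (5.1). ∎

### 5.2 Matching bounds for $p=\infty$

For $p=\infty$, Theorem 5.2 gives only a constant. A different obstruction shows that the trade-off in $k$ in Theorem 5.1 is necessary.

**Theorem 5.3.** Let $n,d\ge4$ and $\Lambda\ge1$. If a class $\mathcal F$ fits $n$ points in $\ell_\infty^d$ with constant $\Lambda$, then
$$
\operatorname{Pdim}(\mathcal F)\ge c\,\Lambda^{-3}\,n\,\min\{n,d\}^{1/(52\Lambda)}.
$$

*Proof sketch.* Take a bipartite graph of girth of order $\Lambda$ with many more edges than vertices. We place its vertices in $\ell_\infty^d$ so that the two sides are separated and the $j$-th edge is nearly equal to $e_j$. Then we translate the configuration at random. A function that fits it must increase along every edge, and so it carries information about the translation in each of these coordinates. The size of the class is therefore governed by the number of edges. See Appendix E. ∎

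**Corollary 5.4.** Let $K\ge1$ and $n,d\ge4$ with $n^{1/K}\le d\le n^K$. If $Cn\ln^3n\le P\le n^2$ and $C\ln n\le L\le P/n$, then
$$
c_K\,\frac{\ln n}{\ln(P/n)}\le\Lambda_{\ell_\infty^d}\big(\mathcal{NN}(P,L),n\big)\le C\,\frac{\ln n}{\ln(P/n)},
$$
where $c_K>0$ depends only on $K$.

*Proof.* Put $\mu:=P/n$. Apply Theorem 5.1 with $m=1$ and $k=\lceil6\ln n/\ln\mu\rceil\le7\ln n/\ln\mu$. The resulting network has $O(n\mu^{1/3}\ln^2n)$ parameters, which is at most $P$ if $C$ is large. This proves the upper bound.

For the lower bound, let $\Lambda$ exceed the price, so that $\Lambda>1$. We may assume $\Lambda\le\ln n$. Theorem 5.3 and Lemma 2.2(2) give
$$
n^{1/(52K\Lambda)}\lesssim\Lambda^3\mu L\ln(Pd)\lesssim K\mu^4 .
$$
Taking logarithms finishes the proof. ∎

**Remark 5.5.**

1. For $d=n$ we have $\rho_{\ell_\infty^d}(\ln n)=1$. By Theorem 5.3, the factor $\lceil\ln n\rceil$ in Theorem 3.3 cannot be replaced by $o(\ln n/\ln\ln n)$.
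2. If $n\le2^d$, the hard data sets in Theorem 5.3 lie in $[0,35]^d$. Their two classes are thus separated by a fixed fraction of the pixel range.
3. The results transfer to robust memorization of admissible binary data. If $\Phi$ is a $\Lambda$-Lipschitz interpolant, then $\operatorname{clip}_{[0,1]}(2\Phi-\frac12)$ equals $y_i$ on the ball of radius $1/(4\Lambda)$ around $x_i$. Conversely, a classifier $g$ that is correct on the balls of radius $r$ yields the $(1/r)$-Lipschitz interpolant $\min\{1,\operatorname{dist}(x,g^{-1}(0))/r\}$. Theorems 4.1 and 5.3 therefore also bound the number of bits needed by arbitrary robust classifiers.

## 6 Other norms

By Theorems 3.3 and 4.1, finding the law for a given norm reduces to estimating $\rho_X$. The following estimates are proved in Appendix F.

**Proposition 6.1.** Let $m\in\mathbb N$.

1. For every $d$-dimensional $X$ and $m\le d$, we have $\rho_X(Cm\ln(2d))\le C\sqrt{d/m}$.
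2. Let $s\ge2$, and let $X$ be the space of zero-sum functions on the grid $\{1,\dots,s\}^2$, so that $d=s^2-1$. Equip it with the earth mover's norm $\|v\|=\max_\varphi\langle\varphi,v\rangle$, where $\varphi$ ranges over the functions that are $1$-Lipschitz for the grid distance. Then $\rho_X(m)\ge c\sqrt{d/m}$.
3. Let $X$ be the space of $s\times s$ matrices with the spectral norm, and let $m\le s$. Then $\rho_X(m)\ge s/(4m)$ and $\rho_X(Cm\ln(2s))\le Cs/m$.

By the first part, no norm has a larger price than the Euclidean one, up to logarithmic factors. The earth mover's distance is mentioned in [7] as a case in which the isoperimetric approach is difficult to apply.

# Appendix

## A Proof of Lemma 2.2

(1) Let $v:=\operatorname{Pdim}(\mathcal F)$. If $v=0$, the class has at most one member. Otherwise, Haussler's theorem [12] states that an $\eta$-separated subset of $\mathcal F$ in $L^1(Q)$ has at most $\mathrm e(v+1)(2\mathrm e/\eta)^v$ elements. This is at most $(4\mathrm e^2/\eta)^v\le(30/\eta)^V$. A maximal separated subset is an $\eta$-net.

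(2) By [3], the ReLU networks on a fixed directed acyclic graph with $W$ parameters and $L+1$ layers have pseudo-dimension $O(WL\ln W)$. Given a member of $\mathcal{NN}(P,L)$, repeatedly delete the hidden neurons without a nonzero outgoing weight, and absorb those without a nonzero incoming weight into the biases. At most $P$ edges and $P$ hidden neurons remain.

Thus $\mathcal{NN}(P,L)$ is contained in a union of at most $M:=(d+P+2)^{2P}$ classes, each of pseudo-dimension at most $V_0:=\lceil CPL\ln P\rceil$. If the union shatters $q\ge V_0$ pairs, the Sauer–Shelah lemma gives $2^q\le M(\mathrm eq/V_0)^{V_0}$. Hence $q\lesssim V_0+\ln M\lesssim PL\ln(Pd)$. ∎

## B Proof of Lemma 3.1

If $\#Y=1$, take $J=\varnothing$. Otherwise, rescale $Y$ so that $r(x,y):=\|x-y\|_S\ge1$ for all distinct $x,y\in Y$. Put
$$
\ell(x,y):=\lceil r(x,y)\rceil\le2r(x,y),\qquad\gamma:=\tfrac14n^{-4/k},\qquad\delta:=\frac\gamma{16k}.
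$$
We say that $a\in S$ *detects* the pair $(x,y)$ if $|\langle a,x-y\rangle|\ge r(x,y)/(16k)$.

**Step 1 (Greedy selection).** Fix $x\in Y$ and start with $U=Y\setminus\{x\}$ and $J=\varnothing$. As long as $U\ne\varnothing$ and some $a\in S$ detects $(x,y)$ for at least $\delta\,\#U$ points $y\in U$, add $a$ to $J$ and remove these points from $U$. There are at most $\min\{n,\lceil\delta^{-1}\ln n\rceil\}=t(n,k)$ rounds. If the procedure ends with $U=\varnothing$ for some $x$, the lemma is proved.

Suppose that it ends with a nonempty set for every $x$, and let $\nu_x$ be the uniform distribution on that set. Then
$$
\nu_x\{y:\ a\text{ detects }(x,y)\}\le\delta\qquad\text{for all }x\in Y,\ a\in S.\tag{B.1}
$$
We show that this is impossible.

**Step 2 (A Markov chain).** The chain $(Z_T)_{T\ge0}$ has *idle* states $x\in Y$ and *busy* states $(x,y,j)$, where $x\ne y$ and $1\le j\le\ell(x,y)$. Its transition kernel $K$ is as follows.

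- From $x$, it moves to $(x,y,1)$ with probability $\nu_x(y)/\ell(x,y)$. With the remaining probability it stays at $x$.
- From $(x,y,j)$, it moves to $(x,y,j+1)$ if $j<\ell(x,y)$, and to the idle state $y$ if $j=\ell(x,y)$.

We call such a passage from $x$ to $y$ a *trip* of length $r(x,y)$. The *position* of a state is $\phi(x):=x$ or $\phi(x,y,j):=x$. It changes only when a trip is completed.

Let $\pi$ be a stationary distribution. Stationarity gives $\pi(x,y,j)=\pi(x)\nu_x(y)/\ell(x,y)$ for all $j$. Summing over $x$, $y$ and $j$ shows that the busy and idle states have the same total mass. Therefore
$$
\sum_{x\in Y}\pi(x)=\tfrac12.\tag{B.2}
$$

**Step 3 (Each functional moves slowly).** Let $a\in S$, $\ell\in\mathbb N$ and $0\le T\le2k\ell$. We claim that for the chain started in any idle state $x$,
$$
\mathbb P_x\big(|\langle a,\phi(Z_T)-x\rangle|\ge\ell/4\big)\le\gamma.\tag{B.3}
$$
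The vector $\phi(Z_T)-x$ is the sum of the displacements of the trips completed by time $T$. Each trip lasts at least as long as its length, so these trips have total length at most $T$. Those not detected by $a$ therefore change $\langle a,\cdot\rangle$ by at most $T/(16k)\le\ell/8$ in total.

Let $W$ be the total length of the detected trips begun during the first $T$ steps. These trips change $\langle a,\cdot\rangle$ by at most $W$. In a step taken from an idle state $x'$, the expected increase of $W$ is
$$
\sum_y\frac{\nu_{x'}(y)}{\ell(x',y)}\,r(x',y)\,\mathbb 1_{a\text{ detects }(x',y)}\le\delta
$$
by (B.1). In a step from a busy state, $W$ does not increase. Thus $\mathbb EW\le\delta T$, and Markov's inequality gives $\mathbb P(W\ge\ell/8)\le16k\delta=\gamma$. This proves (B.3).

**Step 4 (An entropy bound).** Let $p_T^z$ be the distribution of $\phi(Z_T)$ given $Z_0=z$. It is a distribution on $Y$, so
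$$
h_T:=\sum_z\pi(z)H(p_T^z)\in[0,\ln n].
$$
Since $p_{T+1}^z=\sum_{z'}K(z,z')p_T^{z'}$, we have
$$
\sum_{z'}K(z,z')\,D\big(p_T^{z'}\,\big\|\,p_{T+1}^z\big)=H(p_{T+1}^z)-\sum_{z'}K(z,z')H(p_T^{z'}),
$$
where terms with $K(z,z')=0$ are omitted. By stationarity, the $\pi$-average of the right-hand side is $h_{T+1}-h_T$. Summing over $T$ yields
$$
\sum_{T\ge0}\sum_{z,z'}\pi(z)K(z,z')\,D\big(p_T^{z'}\,\big\|\,p_{T+1}^z\big)\le\ln n.\tag{B.4}
$$

**Step 5 (Concluding the proof).** Fix $x,y$ with $\nu_x(y)>0$, and write $\ell=\ell(x,y)$ and $z'=(x,y,1)$. Choose $a\in S$ with $|\langle a,y-x\rangle|=r(x,y)\ge\ell/2$, and let
$$
A:=\{v\in Y:\ |\langle a,v-y\rangle|<\ell/4\}.
$$
Consider an integer $T$ with $\ell\le T\le2k\ell-1$. There are at least $k\ell$ of these.

Started in $z'$, the chain is idle at $y$ after exactly $\ell$ steps. Hence $p_T^{z'}=p_{T-\ell}^y$, and (B.3) gives $p_T^{z'}(A)\ge1-\gamma$. Every $v\in A$ satisfies $|\langle a,v-x\rangle|>\ell/4$, so (B.3) also gives $p_{T+1}^x(A)\le\gamma$. By the data processing inequality for the event $A$, and since $\gamma\le1/4$,
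$$
D\big(p_T^{z'}\,\big\|\,p_{T+1}^x\big)\ge(1-2\gamma)\ln\frac{1-\gamma}\gamma\ge\tfrac12\ln\big(3n^{4/k}\big)=:\kappa .
$$
All terms in (B.4) are nonnegative. Keeping only those just estimated and using (B.2), we obtain
$$
\ln n\ge\sum_{x\ne y}\pi(x)\frac{\nu_x(y)}{\ell(x,y)}\cdot k\ell(x,y)\cdot\kappa=\frac{k\kappa}2=\ln n+\frac k4\ln3 .
$$
This is a contradiction. ∎

## C Proofs of Theorems 3.3 and 5.1

Put $t:=t(n,k)$. In Proposition 3.2, pad each $J_i$ with zero functionals to a list of length $t$. Then $l_i$ is the minimum, and $u_i$ the maximum, of the $2t$ affine functions
$$
x\mapsto y_i\pm\Lambda\langle a,x-x_i\rangle,\qquad a\in J_i.\tag{C.1}
$$
Since $J_n=\varnothing$, the innermost map in (3.1) has the constant value $l_n(x)$. Thus $f$ is a max–min expression in $2nt$ affine functions, and the form of this expression does not depend on the data.

*Proof of Theorem 3.3.* Let $S$ be $\rho_X(m)$-norming with $\#S\le\mathrm e^m$. Take $k=\lceil\ln n\rceil$, so that $t\lesssim\ln^2n$, and let $\Lambda=16k\rho_X(m)$. Define $\mathcal F$ by inserting into the above expression arbitrary functions $\pm\Lambda\langle a,x\rangle+b$ with $a\in S\cup\{0\}$ and $b\in\mathbb R$. Proposition 3.2 gives $\Lambda_X(\mathcal F,n)\le\Lambda$.

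Fix $q$ pairs $(z_i,s_i)$. Whether $f(z_i)\ge s_i$ is determined by the corresponding inequalities for the $2nt$ affine functions. For a fixed linear part, varying $b$ produces at most $q+1$ patterns. If the pairs are shattered, it follows that
$$
2^q\le\big((2\mathrm e^m+1)(q+1)\big)^{2nt}.
$$
Hence $q\lesssim nt(m+\ln(nt))\lesssim nm\ln^2n$. ∎

*Proof of Theorem 5.1.*

**Step 1 (The norming set).** Let $g$ be the power of two with $d/m\le g<2d/m$. Pad the input with zeros and write it as $v=(v_1,\dots,v_m)$ with $v_b\in\mathbb R^g$.

If $p\ge2$, let $h_1,\dots,h_g$ be the standard basis of $\mathbb R^g$. If $p<2$, let them be the rows of the $\pm1$ Walsh–Hadamard matrix, multiplied by $g^{-1/p'}$. In both cases $\|h_r\|_{p'}=1$ and
$$
\max_r|\langle h_r,w\rangle|\ge g^{-\alpha_p}\|w\|_p\qquad\text{for }w\in\mathbb R^g.
$$
For $p\ge2$ this is immediate. For $p<2$, orthogonality shows that the maximum is at least $g^{-1/p'}\|w\|_2\ge g^{-1/2}\|w\|_p$. Set
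$$
S:=\big\{(c_1h_{r_1},\dots,c_mh_{r_m}):\ \|c\|_{p'}\le1,\ r_b\in\{1,\dots,g\}\big\}.
$$
Its members have $\ell^{p'}$-norm at most $1$, and by duality
$$
\|v\|_S=\Big\|\big(\max_r|\langle h_r,v_b\rangle|\big)_{b\le m}\Big\|_p\ge g^{-\alpha_p}\|v\|_p .
$$
Restricted to the original coordinates, $S$ is therefore $g^{\alpha_p}$-norming. Proposition 3.2 gives an interpolant $f$ with $\operatorname{Lip}_p(f)\le16kg^{\alpha_p}\le23k(d/m)^{\alpha_p}$.

**Step 2 (A circuit of logarithmic depth).** Increase $t$ and $n$ to powers of two by adding zero functionals and repeating the innermost map. This does not change $f$. Balanced trees of two-input max and min gates compute all $l_i$ and $u_i$ from (C.1), using $O(nt)$ gates in $O(\ln n)$ levels.

Let $\psi=\operatorname{clip}_{[l,u]}$ and $l'\le u'$. The map $\psi$ is nondecreasing, so it commutes with maxima and minima. Moreover, $[\psi(l'),\psi(u')]\subseteq[l,u]$. Hence
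$$
\psi\circ\operatorname{clip}_{[l',u']}=\operatorname{clip}_{[\psi(l'),\psi(u')]}\circ\psi=\operatorname{clip}_{[\psi(l'),\psi(u')]}.
$$
The new endpoints are computed by five gates in two levels, one of which copies $u$ as $\max\{u,u\}$. Merging neighboring maps in (3.1) along a balanced tree thus uses $O(n)$ gates in $O(\ln n)$ levels. The full composition is a constant map, because the innermost one is. Both endpoints of the final interval therefore equal $f(x)$.

**Step 3 (Counting parameters).** We have $\max\{s,s'\}=\operatorname{ReLU}(s-s')+\operatorname{ReLU}(s')-\operatorname{ReLU}(-s')$, and similarly for the minimum. Each level of gates becomes one hidden layer. A gate beyond the first level costs $O(1)$ nonzero parameters. A gate of the first level costs $O(m)$, provided that the numbers $\langle h_r,v_b\rangle$ are available.

For $p\ge2$, these numbers are input coordinates. For $p<2$, the fast Walsh–Hadamard transform computes them with $O(d\ln(2d))$ weights in $O(\ln(2d))$ layers, where each value is carried as $s=\operatorname{ReLU}(s)-\operatorname{ReLU}(-s)$. The remaining cost is $O(ntm)$, which gives the stated bounds. ∎

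The construction requires one explicit maximizing functional for each pair of inputs and at most $n^2$ runs of the greedy procedure of Appendix B. It thus takes polynomially many real operations.

## D Proof of Theorem 4.1

We normalize $\mathcal F$ as in Remark 2.3. Fitting two points at distance $1$ forces $\Lambda\ge1/2$. By Auerbach's lemma, we may choose coordinates in which the basis vectors and the coordinate functionals all have norm one. Then $\|v\|\le d\|v\|_\infty$ and $\|a\|_*\le\|a\|_1$. In particular, the coordinate functionals are $d$-norming, so the claim holds if $\Lambda>d$. Assume from now on that $\Lambda\le d$.

Let $U$ be a nonempty finite set of unit vectors, and put
$$
\beta:=\max_{a\in B_*}\frac{\#\{u\in U:\ \langle a,u\rangle\ge1/(16\Lambda)\}}{\#U}.
$$
In Steps 1–4 we prove that
$$
\beta\ge(2d)^{-C_1m}\tag{D.1}
$$
with an absolute constant $C_1$.

**Step 1 (Smoothing).** Let $h:=1/(8d\Lambda)$. For $f\in\mathcal F$, let $\tilde f(x)$ be the average of $f$ over the cube $x+[-h,h]^d$. Then $|\tilde f-f|\le1/8$. The function $\tilde f$ is $\Lambda$-Lipschitz and continuously differentiable, with
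$$
\partial_j\tilde f(x)=\frac1{2h}\Big(\int f\,\mathrm d\sigma_{x,j}^+-\int f\,\mathrm d\sigma_{x,j}^-\Big).\tag{D.2}
$$
Here $\sigma_{x,j}^\pm$ is the uniform distribution on the face of the cube where the $j$-th coordinate equals $x_j\pm h$. In particular, $\nabla\tilde f(x)\in\Lambda B_*$.

**Step 2 (Random data).** Let $q:=\lfloor n/2\rfloor\ge n/3$. Fix centers $c_1,\dots,c_q$ at mutual distance at least $2d+3$. Independently, draw $z_i$ uniformly from $c_i+dB$, $u_i$ uniformly from $U$, and $\tau_i$ uniformly from $[0,1]$. Put $w_i:=z_i+\tau_iu_i$. Consider the set
$$
E:=\big\{(w,u)\in(\mathbb R^d)^q\times U^q:\ \text{some }f\in\mathcal F\text{ has }\langle\nabla\tilde f(w_i),u_i\rangle>\tfrac18\text{ for all }i\big\}.
$$
It is open, and hence measurable.

For every realization of $(z,u)$, the points $(z_i,0)$ and $(z_i+u_i,1)$ form an admissible data set. Let $f\in\mathcal F$ fit it. Then
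$$
\int_0^1\langle\nabla\tilde f(z_i+\tau u_i),u_i\rangle\,\mathrm d\tau=\tilde f(z_i+u_i)-\tilde f(z_i)\ge\tfrac12-\tfrac28=\tfrac14 .
$$
The integrand is at most $\Lambda$, so it exceeds $1/8$ on a set of measure at least $1/(8\Lambda)$. By Fubini's theorem,
$$
\mathbb P\big((w,u)\in E\big)\ge(8\Lambda)^{-q}.\tag{D.3}
$$

**Step 3 (Decoupling).** Given $(u,\tau)$, the $w_i$ are independent, and $w_i$ is uniform on a ball of radius $d$ inside $c_i+(d+1)B$. Its density with respect to the uniform distribution on the larger ball is at most $(1+1/d)^d\le\mathrm e$. The latter distribution does not depend on $(u,\tau)$. Therefore
$$
\mathbb P\big((w,u)\in E\big)\le\mathrm e^q\sup_{w'\in(\mathbb R^d)^q}\mathbb P_u\big((w',u)\in E\big).\tag{D.4}
$$

**Step 4 (Union bound).** Fix $w'$, and let $Q$ be the average of the $2dq$ measures $\sigma^\pm_{w_i',j}$. By (D.2), all $f,g\in\mathcal F$ satisfy
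$$
\frac1q\sum_{i=1}^q\|\nabla\tilde f(w_i')-\nabla\tilde g(w_i')\|_*\le\frac dh\,\|f-g\|_{L^1(Q)}.
$$
By Lemma 2.2(1), there is an $h/(32d)$-net $\mathcal G\subseteq\mathcal F$ in $L^1(Q)$ with $\#\mathcal G\le(7680\,d^2\Lambda)^{3qm}$.

Suppose that $f$ witnesses $(w',u)\in E$, and let $g\in\mathcal G$ be a nearest net point. The above average is at most $1/32$, so at least $q/2$ of its terms are at most $1/16$. For these indices, $\langle\nabla\tilde g(w_i')/\Lambda,u_i\rangle\ge1/(16\Lambda)$. For fixed $g$, these events are independent in $i$, and each has probability at most $\beta$. A union bound over $g$ and over the set of indices gives
$$
\mathbb P_u\big((w',u)\in E\big)\le(7680\,d^2\Lambda)^{3qm}\,2^q\beta^{q/2}.
$$
Together with (D.3) and (D.4), this yields $\beta\ge(16\mathrm e\Lambda)^{-2}(7680\,d^2\Lambda)^{-6m}$. Since $\Lambda\le d$ and $m\ge1$, (D.1) follows.

**Step 5 (Constructing a norming set).** Let $U_0$ be a $1/(32\Lambda)$-net of the unit sphere of $X$ with $\#U_0\le(1+64\Lambda)^d$. Apply (D.1) to $U_0$, remove the points on which the resulting functional is at least $1/(16\Lambda)$, and repeat with the remaining points. No point is left after at most
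$$
1+(2d)^{C_1m}\,d\ln(1+64\Lambda)\le(2d)^{Cm}
$$
rounds. The set $S\subseteq B_*$ of chosen functionals satisfies $\|v\|_S\ge\frac1{16\Lambda}-\frac1{32\Lambda}$ for every unit vector $v$. Hence $S$ is $32\Lambda$-norming. ∎

## E Proof of Theorem 5.3

We normalize $\mathcal F$ as in Remark 2.3 and assume that $V:=\operatorname{Pdim}(\mathcal F)$ is finite. Put $k:=\lceil12\Lambda\rceil\le13\Lambda$, $N:=\min\{n,d\}$ and $s:=\lfloor\sqrt N\rfloor\ge2$.

**Step 1 (A graph of high girth).** We use the standard deletion argument. Take a random graph on $s$ vertices with edge probability $\frac14s^{-1+1/(2k)}$. Its expected number of edges is at least $\frac1{16}s^{1+1/(2k)}$. Its expected number of cycles of length at most $2k$ is at most
$$
\sum_{j=3}^{2k}\frac{s^{j/(2k)}4^{-j}}{2j}\le\frac s{288}.
$$
Delete one edge from each such cycle, pass to a bipartite subgraph with at least half of the remaining edges, and remove isolated vertices. For some outcome, the resulting graph $G$ has at least $\frac1{40}s^{1+1/(2k)}$ edges. It has girth greater than $2k$, and its numbers $n_0$ of vertices and $d_0$ of edges satisfy
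$$
n_0\le n,\qquad1\le d_0\le d,\qquad d_0/n_0\ge\tfrac1{80}N^{1/(4k)}.\tag{E.1}
$$

**Step 2 (Embedding the graph).** Label the two sides of $G$ by $0$ and $1$. Write the $j$-th edge as $\{u_j,v_j\}$, where $v_j$ has label $1$. Let $\operatorname{dist}_j$ be the graph distance after deleting this edge. For a vertex $v$, define $x_v\in[0,1]^{d_0}\subset\mathbb R^d$ by
$$
(x_v)_j:=\max\{0,\ 1-\operatorname{dist}_j(v,v_j)/k\}.
$$
By the girth bound, $(x_{u_j})_j=0$, while $(x_{v_j})_j=1$. Every other coordinate changes by at most $1/k$ along the $j$-th edge. Thus
$$
\|x_{v_j}-x_{u_j}-e_j\|_\infty\le1/k.\tag{E.2}
$$

Next, let $u$ have label $0$ and $v$ have label $1$. We claim that some edge $j$ at $v$ satisfies $\operatorname{dist}_j(u,v)\ge k$. If $u$ and $v$ are at distance at least $k$ in $G$, any edge at $v$ works. Otherwise, take the first edge of a shortest path from $v$ to $u$. A second path of length less than $k$ avoiding this edge would create a cycle of length less than $2k$. This proves the claim. Since $v=v_j$, it follows that $\|x_u-x_v\|_\infty\ge1$.

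**Step 3 (Random translates).** Let $q:=\lfloor n/n_0\rfloor$ and $R:=16k$. Fix centers $c_1,\dots,c_q$ at mutual distance at least $18$. If $n\le2^d$, they can be taken from $\{0,18\}^d$.

For $i\le q$ and $j\le d_0$, draw independently $\zeta_{ij}$ uniformly from $\{0,\dots,R-1\}$ and $\sigma_{ij}$ uniformly from $\{0,1\}$. Put
$$
z_i:=c_i+\zeta_i/k,\qquad w_i:=z_i+\sigma_i/k,\qquad\varepsilon_{ij}:=2\sigma_{ij}-1 .
$$
The points $z_i+x_v\in c_i+[0,17]^d$, with the labels of the vertices $v$, form an admissible data set. Choose $f_\zeta\in\mathcal F$ that fits it and depends only on $\zeta$.

**Step 4 (The fit correlates with the signs).** For $f\in\mathcal F$, define
$$
G_j^f(w):=\frac1k\sum_{r=0}^{k-1}f\Big(w+x_{u_j}+\frac rk\,e_j\Big)\in[0,1].
$$
Let $f=f_\zeta$ and $\|w-z_i\|_\infty\le1/k$. The point $w+x_{u_j}$ is within $1/k$ of a data point with label $0$. By (E.2), the point $w+x_{u_j}+e_j$ is within $2/k$ of a data point with label $1$. By telescoping,
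$$
G_j^f\Big(w+\frac{e_j}k\Big)-G_j^f(w)=\frac{f(w+x_{u_j}+e_j)-f(w+x_{u_j})}k\ge\frac1k\Big(\frac12-\frac{3\Lambda}k\Big)\ge\frac1{4k}.
$$
Conditioning on everything except $\sigma_{ij}$, we get $\mathbb E\big[\varepsilon_{ij}G_j^{f_\zeta}(w_i)\big]\ge1/(8k)$. Therefore
$$
\mathbb E\Big[\frac1{qd_0}\sum_{i,j}\varepsilon_{ij}\,G_j^{f_\zeta}(w_i)\Big]\ge\frac1{8k}.\tag{E.3}
$$

**Step 5 (A small class cannot correlate).** Now condition on $w=(w_i)_i$, that is, on $\zeta+\sigma$. Let $I$ be the set of pairs $(i,j)$ with $\zeta_{ij}+\sigma_{ij}\notin\{0,R\}$. Given $w$, the signs $\varepsilon_{ij}$ with $(i,j)\in I$ are independent and uniform. Each pair lies outside $I$ with probability $1/R$, so the pairs outside $I$ contribute at most $1/(16k)$ to (E.3). Hence, for some $w$,
$$
\mathbb E_\varepsilon\sup_{f\in\mathcal F}\frac1{qd_0}\sum_{(i,j)\in I}\varepsilon_{ij}\,G_j^f(w_i)\ge\frac1{16k}.
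$$

Let $Q$ be the empirical measure of the $qd_0k$ points $w_i+x_{u_j}+\frac rke_j$. Then
$$
\frac1{qd_0}\sum_{i,j}|G_j^f(w_i)-G_j^g(w_i)|\le\|f-g\|_{L^1(Q)}.
$$
By Lemma 2.2(1), replacing $\mathcal F$ by a net of at most $(960k)^V$ functions decreases the supremum by at most $1/(32k)$. Each vector $(G_j^g(w_i))_{(i,j)\in I}$ has Euclidean norm at most $\sqrt{qd_0}$. The sub-gaussian maximal inequality gives
$$
\frac1{32k}\le\sqrt{\frac{2V\ln(960k)}{qd_0}}.
$$
Using $q\ge n/(2n_0)$, (E.1) and $k\le13\Lambda$, we conclude that
$$
V\gtrsim\frac{qd_0}{k^3}\gtrsim\Lambda^{-3}\,n\,N^{1/(52\Lambda)}.\qquad∎
$$

## F Proof of Proposition 6.1

(1) We use Barvinok's theorem [4, Theorem 1.1]. If $\tau>1$ satisfies
$$
\big(\tau-\sqrt{\tau^2-1}\big)^m+\big(\tau+\sqrt{\tau^2-1}\big)^m\ge6\binom{d+m}m^{1/2},
$$
then for every symmetric convex body $K\subset\mathbb R^d$ there is a polytope $Q$ with at most $8\binom{d+m}m$ vertices such that $Q\subseteq K\subseteq\tau Q$. Since $\binom{d+m}m\le(2\mathrm ed/m)^m$, we may take $\tau=6\sqrt{2\mathrm ed/m}$. For $K=B_*$, the vertices of $Q$ form a $\tau$-norming set of cardinality at most $(2d)^{Cm}$.

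(2) Mark the grid points whose two coordinates are even. For each marked point, let $v_i$ equal $1$ there, $-1$ at its left neighbor, and $0$ elsewhere. Clearly $\|\sum_ic_iv_i\|\le\|c\|_1$. No two marked points are adjacent, so the function equal to $\operatorname{sgn}c_i$ at the $i$-th marked point and to $0$ elsewhere is $1$-Lipschitz. This gives the reverse inequality.

Thus $X$ contains $\ell_1^{\lfloor s/2\rfloor^2}$ isometrically. A $\rho$-norming set restricts to a $\rho$-norming set on any subspace, so the claim follows from (5.1).

(3) Let $\xi,\xi'$ be independent and uniform on $\{-1,1\}^s$. The matrix $v=\xi\xi'^{\,T}$ has norm $s$. For Euclidean unit vectors $a,b$,
$$
\mathbb E\exp\big(\tfrac12|a^Tvb|\big)\le\mathbb E\exp\big(\tfrac14\langle a,\xi\rangle^2\big)\cdot\mathbb E\exp\big(\tfrac14\langle b,\xi'\rangle^2\big)\le2 .
$$
The dual ball is the convex hull of the matrices $ab^T$. By convexity, the same bound holds for every functional in $B_*$. If $S$ is $\rho$-norming with $\#S\le\mathrm e^m$, Jensen's inequality therefore gives
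$$
s/\rho\le\mathbb E\|v\|_S\le2\ln(2\mathrm e^m)\le4m.
$$

For the upper bound, part (1) provides a $\tau$-norming set $S_0$ for $\ell_2^s$ with $\tau\lesssim\sqrt{s/m}$ and $\ln\#S_0\lesssim m\ln(2s)$. Every matrix $v$ satisfies
$$
\|v\|\le\tau\max_{a\in S_0}\|v^Ta\|_2\le\tau^2\max_{a,b\in S_0}|a^Tvb| .
$$
Hence $\{ab^T:a,b\in S_0\}$ is $\tau^2$-norming. ∎
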